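\documentclass{article}

\usepackage{amsmath, amsfonts, amsthm, amssymb}
\usepackage{thmtools}
\usepackage{thm-restate}
\usepackage{natbib}
\usepackage{mdframed}
\usepackage[a4paper, margin=1in]{geometry}
\usepackage{parskip}

\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\1{\mathbf{1}}
\def\Pr{\mathbb{P}}
\def\actions{\mathcal{A}}
\def\states{\mathcal{S}}

\declaretheorem[name=Theorem]{theorem}
\declaretheorem[name=Lemma]{lemma}
\declaretheorem[name=Corollary]{corollary}
\declaretheorem[name=Definition]{definition}
\declaretheorem[name=Axiom]{axiom}

\begin{document}

\title{Alignment from Partial Trajectories: \\ A Short and Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An AI agent that learns from human choices must separate what the human wants from what the human expects to happen. The Alignment Theorem of Marklund and Van Roy says that, under two axioms, this can be done. Preferences between partial trajectories are expressed by a bootstrapped return, and the reward function of any such expression also expresses preferences between lotteries over infinite trajectories.

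We give a short, self-contained proof of the full theorem. The first statement reduces to the nonsingularity of one linear system. The second reduces to the fact that a real number is determined by the rationals below it. We use neither asymptotic results on discounted values nor the law of large numbers. The two arguments are independent, and the second requires no restriction on the transition probabilities that the human believes in.
\end{abstract}

\section{Introduction}

To learn what a human wants, an agent can show the human two partial trajectories and ask which is better. A common model assumes that the answer depends on the reward accumulated along each \citep{christiano2017deep}. This leaves out what the human expects to happen next. \citet{marklund2024choice} account for such expectations through the {\it bootstrapped return}, which adds a value for the final state. Their Alignment Theorem makes two statements: some bootstrapped return expresses the human's preferences, and the reward function of any that does is aligned with the human's goals.

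The only earlier proof we know of is the original, which passes through six lemmas. For the first statement, it centers rewards at their long-run average and lets the discount factor tend to one. That the resulting values converge is taken as standard. It is a result of \citet{blackwell1962discrete}, which \citet{marklund2025misalignment} later cite for the same purpose. The second statement is then deduced from the first through a uniqueness lemma, which is proved by sampling random trajectories and applying the law of large numbers.

We give a proof that needs none of these steps. Table \ref{tab:comparison} summarizes the differences, which come from two observations. First, a constant added to all rewards cancels when two lotteries are compared, {\it even if the constant varies with the discount factor}. So there is no need to construct the average reward. We instead pick the constant that makes convergence a matter of Cramer's rule. Second, if two partial trajectories share their duration and final state, the futures imagined by the human cancel {\it before any limit is taken}. So a learned reward function can be compared directly with the human's own, and counting repetitions suffices for that comparison.

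\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|}
\hline
\textbf{step} & \textbf{original proof} & \textbf{this proof} \\
\hline
existence of values & average reward and Blackwell's limit & one linear system \\
\hline
uniqueness of rewards & random trajectories, law of large numbers & one explicit comparison \\
\hline
Statement 2 & builds on Statement 1 & independent of Statement 1 \\
\hline
\end{tabular}
\caption{What each proof of the Alignment Theorem relies on.}
\label{tab:comparison}
\end{table}

The tools themselves are classical. Our linear system is a discounted form of the relative value equation of \citet{white1963dynamic}, and our counting argument is that of \citet{holder1901axiome}. Our contribution is to reduce the theorem to them.

In the next section, we state the theorem. Section \ref{se:cancellations} explains the two observations and draws a corollary, and a closing section discusses related work. The complete proof is in Appendix \ref{se:proofs}, which can be read directly after Section \ref{se:formulation}.

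\section{Axiomatic Formulation}
\label{se:formulation}

The definitions, axioms, and theorem in this section are due to \citet{marklund2024choice}.

\subsection{Trajectories and Beliefs}

Fix finite sets $\states$ of states and $\actions$ of actions. A {\it partial trajectory} of duration $T \geq 0$ is any sequence $h = (s_0,a_0,\ldots,a_{T-1},s_T)$ of alternating states and actions. It need not be feasible in any particular environment. A {\it lottery} $\ell$ is the distribution of a random infinite sequence $(S_0,A_0,S_1,A_1,\ldots)$. We write $\mathcal{L}_\infty$ for the set of lotteries whose {\it state frequencies} $\lim_{T\to\infty} \frac{1}{T}\sum_{t=0}^{T-1} \ell(S_t = s)$ exist for all $s \in \states$.

The human's beliefs consist of a policy $\pi$, with action probabilities $\pi(a|s)$, and transition probabilities $P_{ass'}$. Given $(\pi,P)$, let $\ell_h$ be the lottery that begins with $h$ and continues from $s_T$ according to $\pi$ and $P$. In particular, $\ell_s$ is the Markov process started at state $s$. We write $(\pi,P) \in \mathcal{P}$ if the lotteries $\ell_s$, for $s \in \states$, all have the same state frequencies. This allows for periodic chains and for transient states.

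\subsection{Expressing Preferences}

The human has a preference relation $\succeq$ on $\mathcal{L}_\infty$ and a preference relation $\succeq_\partial$ on partial trajectories. For $r:\states\times\actions\to\R$, $V:\states\to\R$, and $\gamma \in (0,1)$, define the discounted and bootstrapped returns
$$v_{r,\gamma}(\ell) = \E_\ell\left[\sum_{t=0}^\infty \gamma^t r(S_t,A_t)\right] \qquad \text{and} \qquad G_{r,V}(h) = \sum_{t=0}^{T-1} r(s_t,a_t) + V(s_T).$$

\begin{mdframed}
\begin{definition}
\label{def:express}
{\bf (expressing preferences)}
We say that $r$ expresses $\succeq$ if, for all $\ell,\ell' \in \mathcal{L}_\infty$,
$$\ell \succeq \ell' \quad \Longleftrightarrow \quad \lim_{\gamma\uparrow 1} \big(v_{r,\gamma}(\ell) - v_{r,\gamma}(\ell')\big) \geq 0.$$
We say that $(r,V)$ expresses $\succeq_\partial$ if, for all partial trajectories $h$ and $h'$,
$$h \succeq_\partial h' \quad \Longleftrightarrow \quad G_{r,V}(h) \geq G_{r,V}(h').$$
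\end{definition}
\end{mdframed}
We read the first inequality as saying that the limit exists in $[0,\infty]$. The proof is unchanged if $\lim$ is replaced by $\liminf$ or by $\limsup$.

\subsection{Alignment}

One axiom says that the human's goals can be described by rewards. The other says that the human judges a partial trajectory together with its imagined continuation.

\begin{mdframed}
\begin{axiom}
\label{ax:reward}
{\bf (reward representation)}
Some function $r_*:\states\times\actions\to\R$ expresses $\succeq$.
\end{axiom}
\end{mdframed}

\begin{mdframed}
\begin{axiom}
\label{ax:alignment}
{\bf (alignment)}
For some $(\pi,P) \in \mathcal{P}$ and all partial trajectories $h$ and $h'$,
$$h \succeq_\partial h' \quad \Longleftrightarrow \quad \ell_h \succeq \ell_{h'}.$$
\end{axiom}
\end{mdframed}

The result we prove is Theorem 1 of \citet{marklund2024choice}.

\begin{mdframed}
\begin{restatable}{theorem}{alignmentTheorem}
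\label{th:alignment}
{\bf (alignment)}
Under Axioms \ref{ax:reward} and \ref{ax:alignment}:\\
\begin{tabular}{ll}
1. & Some pair $(r,V)$ expresses $\succeq_\partial$. \\
2. & For every pair $(r,V)$ that expresses $\succeq_\partial$, the function $r$ expresses $\succeq$.
\end{tabular}
\end{restatable}
\end{mdframed}

\section{Two Cancellations}
\label{se:cancellations}

In this section, we illustrate the idea behind each statement. Proofs are in the appendix.

\subsection{Cancelling an Offset}

The obstacle to Statement 1 is that discounted returns can diverge as $\gamma \uparrow 1$. For example, take two states and a single action, which we drop from the notation, with $r_*(1) = 1$ and $r_*(2) = 0$. If the human believes that the states alternate, their discounted returns are $1/(1-\gamma^2)$ and $\gamma/(1-\gamma^2)$.

We are free to subtract any constant from the rewards. Let us take that constant to be the unknown value $V(2)$ itself. The Bellman equations remain linear:
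$$V(1) = 1 - V(2) + \gamma V(2), \qquad V(2) = 0 - V(2) + \gamma V(1).$$
Their solution, $V = (2,\gamma)/(2+\gamma-\gamma^2)$, has no singularity at $\gamma = 1$. Substituting $\gamma = 1$ gives $V = (1,\frac12)$ and $r = r_* - \frac12$, and this pair expresses $\succeq_\partial$. Lemma \ref{le:offset} shows that the same device works for every $(\pi,P) \in \mathcal{P}$.

\subsection{Cancelling the Future}

Suppose that $h$ and $h'$ reach the same final state at the same time. Their continuations then contribute equally to the discounted return, for every $\gamma$. So the human ranks $h$ and $h'$ by their total reward under $r_*$. Lemma \ref{le:counting} shows that these rankings determine $r_*$ up to scale and shift. Since $\mathcal{P}$ plays no part in this, we obtain more than Statement 2.

\begin{mdframed}
\begin{corollary}
\label{co:arbitrary}
{\bf (alignment without restricting beliefs)}
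Suppose that Axiom \ref{ax:reward} holds, and that the equivalence in Axiom \ref{ax:alignment} holds for some $(\pi,P)$, not necessarily in $\mathcal{P}$. Fix a state $\overline{s}$. If total reward under $r$ agrees with $\succeq_\partial$ on every pair of partial trajectories that have equal duration and end at $\overline{s}$, then $r$ expresses $\succeq$.
\end{corollary}
\end{mdframed}

Statement 1, by contrast, can fail outside $\mathcal{P}$. In our example, suppose the human instead believes that both states are absorbing. Let $h_n$ spend $n$ steps in state $1$ and then end at state $2$. The human strictly prefers $h_1$ to $h_0$, and prefers the trajectory $(1)$ to every $h_n$. A pair expressing this would satisfy $r(1) > 0$ and $V(1) \geq n\,r(1) + V(2)$ for all $n$, which is impossible. No bootstrapped return describes this human, yet by Corollary \ref{co:arbitrary} their goals can still be recovered.

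\section{Closing Remarks}

We have proved the Alignment Theorem from two short lemmas. The restriction to $\mathcal{P}$ is used once, to show that a matrix is nonsingular.

The equation in Lemma \ref{le:offset} has a long history. Making a Markov chain's singular equations invertible by a rank-one correction underlies the fundamental matrix of \citet{kemeny1960finite}. Subtracting the value of a reference state is the device of \citet{white1963dynamic}. \citet{devraj2020q} and \citet{naik2024reward} use related offsets to keep discounted values bounded in reinforcement learning. Closest to our lemma, \citet[Section 3]{mustafin2025revisiting} treat discounted and average reward through one corrected system, which they show is nonsingular at $\gamma=1$ exactly for chains with a single recurrent class. We check nonsingularity directly from the definition of $\mathcal{P}$, with no classification of states.

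That value estimates cancel at a shared final state was noted by \citet{knox2024models}. The uniqueness lemma of \citet{marklund2024choice} uses such pairs to compare two bootstrapped returns, whereas we apply the cancellation to the lotteries themselves. Lemma \ref{le:counting} keeps their normalization of two rewards to zero and one. It replaces their random trajectories with a comparison of integer multiples, which goes back to Eudoxus and is standard in measurement theory \citep{holder1901axiome,krantz1971foundations}.

Like the original proof, ours uses the fact that the human can rank arbitrary sequences of states and actions. \citet{skalse2023invariance} study what comparisons reveal when only feasible trajectories are shown.

\newpage
\appendix

\section{Proofs}
\label{se:proofs}

Fix $r_*$ and $(\pi,P)$ as in the axioms, and fix any state $\overline{s}$. We prove one lemma for each statement.

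\subsection{Offsetting Rewards}

\begin{lemma}
\label{le:offset}
There are constants $c_\gamma$ such that $c_\gamma$ and $v_{r_*-c_\gamma,\gamma}(\ell_s)$, for each $s \in \states$, have finite limits as $\gamma \uparrow 1$.
\end{lemma}

\begin{proof}
Let $M_{ss'} = \sum_a \pi(a|s) P_{ass'}$ and $b(s) = \sum_a \pi(a|s) r_*(s,a)$, and let $\1$ be the all-ones vector. Consider the square linear system in $V \in \R^\states$ given by
\begin{equation}
\label{eq:system}
V = b - V(\overline{s})\1 + \gamma M V.
\end{equation}
It is nonsingular at $\gamma = 1$. To see this, suppose $f = -f(\overline{s})\1 + Mf$. Since $M\1 = \1$, each $M^t f$ differs from $f$ by a constant vector, and hence so does $\frac1T \sum_{t=0}^{T-1} M^t f$. This average tends to a constant vector, because $(\pi,P) \in \mathcal{P}$ says that all rows of $\frac1T \sum_{t=0}^{T-1} M^t$ have the same limit. Thus $f$ is constant. Then $Mf = f$, so $f(\overline{s}) = 0$, and so $f = 0$.

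By Cramer's rule, for $\gamma$ near $1$, \eqref{eq:system} has a solution $V_\gamma$ that is continuous at $\gamma = 1$. Let $c_\gamma = V_\gamma(\overline{s})$. For $\gamma < 1$, iterating \eqref{eq:system} gives $V_\gamma = \sum_{t=0}^\infty \gamma^t M^t (b - c_\gamma \1)$, that is, $V_\gamma(s) = v_{r_*-c_\gamma,\gamma}(\ell_s)$.
\end{proof}

\subsection{Counting Repetitions}

\begin{lemma}
\label{le:counting}
Suppose that, for all equally long lists $(x_t)$ and $(x'_t)$ of state-action pairs,
$$\textstyle \sum_t r(x_t) \geq \sum_t r(x'_t) \quad \Longleftrightarrow \quad \sum_t r_*(x_t) \geq \sum_t r_*(x'_t).$$
Then $r = \alpha r_* + \beta$ for some $\alpha > 0$ and $\beta \in \R$.
\end{lemma}

\begin{proof}
By the case of length one, either both functions are constant, and we are done, or both rank some pair $z$ strictly above some pair $y$. Positive affine transformations preserve the hypothesis, so we may assume that both functions equal $0$ at $y$ and $1$ at $z$.

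Take any pair $x$ and integers $j,k \geq 0$ and $n \geq 1$. Compare a list of $n$ copies of $x$ and $k$ copies of $z$ with a list of $j$ copies of $z$, padding the shorter list with copies of $y$. This gives
$$r(x) \geq (j-k)/n \quad \Longleftrightarrow \quad r_*(x) \geq (j-k)/n.$$
Every rational number has the form $(j-k)/n$, so $r(x) = r_*(x)$.
\end{proof}

\subsection{The Alignment Theorem}

\alignmentTheorem*

\begin{proof}
Together, the axioms say that
\begin{equation}
\label{eq:axioms}
h \succeq_\partial h' \quad \Longleftrightarrow \quad \lim_{\gamma\uparrow 1} \big(v_{r_*,\gamma}(\ell_h) - v_{r_*,\gamma}(\ell_{h'})\big) \geq 0.
\end{equation}
By the definition of $\ell_h$, every reward function $r$ satisfies
\begin{equation}
\label{eq:split}
v_{r,\gamma}(\ell_h) = \sum_{t=0}^{T-1} \gamma^t r(s_t,a_t) + \gamma^T v_{r,\gamma}(\ell_{s_T}).
\end{equation}

{\it Statement 1.} Using Lemma \ref{le:offset}, let $r_\gamma = r_* - c_\gamma$, $r = \lim_{\gamma\uparrow 1} r_\gamma$, and $V(s) = \lim_{\gamma\uparrow 1} v_{r_\gamma,\gamma}(\ell_s)$. The offset lowers every discounted return by the same amount $c_\gamma/(1-\gamma)$. Hence, by \eqref{eq:split}, as $\gamma \uparrow 1$,
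$$v_{r_*,\gamma}(\ell_h) - v_{r_*,\gamma}(\ell_{h'}) = v_{r_\gamma,\gamma}(\ell_h) - v_{r_\gamma,\gamma}(\ell_{h'}) \longrightarrow G_{r,V}(h) - G_{r,V}(h').$$
By \eqref{eq:axioms}, $(r,V)$ expresses $\succeq_\partial$.

{\it Statement 2.} Let $(r,V)$ be any pair that expresses $\succeq_\partial$. Given equally long lists $(x_t)$ and $(x'_t)$ of state-action pairs, append $\overline{s}$ to each to form partial trajectories $h$ and $h'$. Then
$$\textstyle \sum_t r(x_t) \geq \sum_t r(x'_t) \quad \stackrel{(a)}{\Longleftrightarrow} \quad h \succeq_\partial h' \quad \stackrel{(b)}{\Longleftrightarrow} \quad \sum_t r_*(x_t) \geq \sum_t r_*(x'_t).$$
Step (a) holds because $V(\overline{s})$ cancels. Step (b) follows from \eqref{eq:axioms} and \eqref{eq:split}, because $\gamma^T v_{r_*,\gamma}(\ell_{\overline{s}})$ cancels. By Lemma \ref{le:counting}, $r = \alpha r_* + \beta$ with $\alpha > 0$. So, for all $\ell,\ell' \in \mathcal{L}_\infty$ and $\gamma \in (0,1)$,
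$$v_{r,\gamma}(\ell) - v_{r,\gamma}(\ell') = \alpha \big(v_{r_*,\gamma}(\ell) - v_{r_*,\gamma}(\ell')\big).$$
Since $r_*$ expresses $\succeq$, so does $r$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{co:arbitrary}]
Step (a) is now the hypothesis, and the rest of the proof of Statement 2 does not use $(\pi,P) \in \mathcal{P}$.
\end{proof}

\end{document}
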